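# A Conditional Treewidth Dichotomy for Counting Markov Equivalence Classes on Hereditary Classes of Bounded Degree

Claude

*Autonomous unpublished manuscript*

Two DAGs are Markov equivalent when they express the same conditional independences, and equivalent DAGs have the same skeleton. Sharma showed that the Markov equivalence classes (MECs) with a given skeleton can be counted in time $2^{O(k^4\delta^4)}n^{O(1)}$, where the skeleton has $n$ vertices, treewidth $k$ and maximum degree $\delta$.

We ask whether any structure other than small treewidth makes this problem easy on skeletons of bounded degree. We assume that, for some $\varepsilon>0$, #SAT needs circuits of size $2^{N^\varepsilon}$ at all large input lengths $N$. We then prove a dichotomy for every class of bounded-degree graphs closed under induced subgraphs: MECs can be counted in quasi-polynomial time if and only if the class has polylogarithmic treewidth. So whenever some algorithm is quasi-polynomial on such a class, Sharma's algorithm already is. We also show that the circuit form of this dichotomy is equivalent to the assumption.

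The input carries no weights, and the class dictates the lengths of the paths in it. Our main tool is a way to prescribe the transfer matrix of such a path, modulo a suitable prime, by deleting vertices only.

## 1 Introduction

A Bayesian network describes conditional independences by a directed acyclic graph (DAG). Verma and Pearl [21] proved that two DAGs describe the same independences exactly when they have the same *skeleton* (underlying undirected graph) and the same *v-structures* (induced subgraphs $a\to b\leftarrow c$). The resulting classes of DAGs are the MECs. We write $\mu(G)$ for the number of MECs with skeleton $G$. It counts the models that remain possible once we know which pairs of variables can be made independent by conditioning.

Sharma [17] gave a fixed-parameter algorithm for $\mu(G)$ whose parameters are treewidth and degree. That paper asks whether the problem is hard in general, and whether other parameters can do better. Hardness on one family of graphs would say little about the second question, because other families of large treewidth might still be easy. We therefore look for a lower bound that holds on every family.

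**Our Contributions.** A class of graphs is *hereditary* if it is closed under induced subgraphs. The first two results assume the circuit lower bound for #SAT stated above (Hypothesis 2.5).

1. On a hereditary class of bounded degree, $\mu$ can be computed in quasi-polynomial time if and only if the class has polylogarithmic treewidth (Theorem 5.2).
2. The lower bound holds graph by graph. Let $G$ have bounded degree and large treewidth $k$, at least a fixed power of $\log n$. Then every circuit that computes $\mu$ on the induced subgraphs of $G$ has size $2^{k^{\Omega(1)}}$ (Theorem 5.1). Sharma's algorithm gives size $2^{O(k^4)}n^{O(1)}$, so its exponent can be improved at most polynomially for each such $G$.
3. The hypothesis is necessary. If it fails, some hereditary class of maximum degree three has polynomial-size circuits for $\mu$ although its treewidth is not polylogarithmic (Theorem 5.4).

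The reduction behind these bounds (Theorem 4.1) is unconditional. In particular, computing $\mu$ is #P-hard on every hereditary class in which large induced grid minors can be constructed in polynomial time (Corollary 4.3).

**Related Work.** Radhakrishnan, Solus and Uhler [15, 16] studied the MECs on a fixed skeleton and found Fibonacci numbers in the counts for paths. Sharma [18] gave faster algorithms for trees and chordal graphs. We know of no published lower bound for computing $\mu$.

The necessity of small treewidth has been studied for other problems. Chandrasekaran, Srebro and Harsha [4] treat inference in graphical models, and we borrow their device of building a grid minor into a circuit. A polylogarithmic threshold appears in work on monadic second-order model checking by Kreutzer and Tazari [12] and Ganian et al. [8]. The work closest to ours is that of Amarilli and Monet [2]. They show that *weighted* counting of matchings is hard on all families in which large treewidth can be constructed efficiently. All these reductions cancel unwanted subdivisions by choosing potentials, formulas, labels or edge probabilities. Our problem offers no such choice.

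**Technical Overview.** A theorem of Korhonen [11] lets us find a subdivided copy of any sufficiently small planar cubic graph $H$ as an induced subgraph. We cannot choose the lengths of its paths, and some branch vertices may turn out to be triangles. We can, however, arrange that many pendant paths hang from each path, and we may shorten them as we like.

We express $\mu$ as a signed sum in which each path contributes a $3\times3$ matrix. The only nonlocal constraint in this sum is acyclicity. Modulo a prime $p$, one pendant path of the right length on each path removes that constraint. The other pendant paths multiply the matrix by conjugates of a few fixed matrices. If their positions are distinct modulo the index of the first Fibonacci number divisible by $p$, these conjugates generate all of $\mathrm{SL}_3(\mathbb F_p)$. We can then make $\mu$ count the independent sets of $H$ modulo $p$.

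The given path lengths can defeat this argument for any prime fixed in advance. A sieve bound shows that they cannot defeat most primes of size polynomial in $|H|$ and $\log n$. This is why the reduction reaches down to polylogarithmic treewidth.

**Paper Structure.** Section 2 collects known results, proves the signed formula and defines networks. Section 3 computes $\mu$ on a network modulo a prime. Section 4 gives the reduction, Section 5 derives the lower bounds, and Section 6 lists open problems.

## 2 Preliminary

### 2.1 Existing definitions and results

A *partial orientation* of $G$ directs some of its edges. Its *components* are the connected components of its undirected part. A *semi-directed cycle* is a cycle that contains an arrow and whose arrows all point the same way around it. An edge $u\to v$ of a DAG is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$, where $\mathrm{pa}$ denotes the set of parents.

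An *induced minor model* of a graph $\Gamma$ in $G$ consists of disjoint connected sets $X_v\subseteq V_G$, one for each $v\in V_\Gamma$. An edge of $G$ must join $X_u$ and $X_v$ exactly when $uv$ is an edge of $\Gamma$.

A class has *polylogarithmic treewidth* if, for some $d$, its $n$-vertex members have treewidth $O(\log^d n)$. *Quasi-polynomial* means $2^{O(\log^d n)}$ for some $d$. An algorithm or circuit for a class needs to be correct only on members of the class. We write $\log$ for $\log_2$.

**Theorem 2.1** (Sharma [17]). *For a graph with $n$ vertices, treewidth $k$ and maximum degree $\delta$, one can compute $\mu$ in time $2^{O(k^4\delta^4)}n^{O(1)}$.*

This is stated in [17] for connected graphs, and $\mu$ is multiplicative over connected components.

**Theorem 2.2** (Chickering [6]). *If $D\ne D'$ are Markov equivalent DAGs, then some covered edge of $D$ has the opposite direction in $D'$.*

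**Theorem 2.3** (Korhonen [11]). *There is a function $f(w,\delta)=O(w^{10}+2^{\delta^5})$ such that every graph of maximum degree at most $\delta$ and treewidth at least $f(w,\delta)$ has the $w\times w$ grid as an induced minor.*

Let $\mathrm{is}(H)$ be the number of independent sets of $H$, which is also its number of vertex covers.

**Theorem 2.4** (Xia, Zhang and Zhao [22]). *Computing $\mathrm{is}(H)$ for planar cubic graphs $H$ is #P-hard under polynomial-time Turing reductions.*

Let $s(N)$ be the minimum size of a Boolean circuit that solves #SAT on all formulas of at most $N$ bits.

**Hypothesis 2.5.** *There is an $\varepsilon>0$ such that $s(N)\ge2^{N^\varepsilon}$ for all sufficiently large $N$.*

Finally, let $F_0=0$, $F_1=1,\dots$ be the Fibonacci numbers. For a prime $p>5$, let $z(p)$ be the least $j\geq1$ with $p\mid F_j$. It is classical that $p\mid F_j$ if and only if $z(p)\mid j$, and that $z(p)$ divides $p-1$ or $p+1$. Note that $z(p)\ge7$.

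### 2.2 New terminology and related results

#### 2.2.1 Cells

**Definition 2.6 (Cell).** A *cell* of an $n$-vertex graph $G$ is a partial orientation $P$ that has no semi-directed cycle, has no induced $a\to b-c$, and whose components are cliques. If $P$ has $c(P)$ components, its *sign* is $(-1)^{n-c(P)}$.

In the terminology of [17], cells are the partial MECs whose components are cliques. The next lemma is an Euler characteristic identity. Bernstein and Tetali [3] describe the related geometry of a single MEC.

**Lemma 2.7.** *For every graph $G$, the signs of its cells sum to $\mu(G)$.*

*Proof.* For each MEC $M$, fix a DAG $D_M\in M$ and a topological order $<_M$ of $D_M$. For $D\in M$, let $\mathrm{Rev}(D)$ be the set of covered edges $u\to v$ of $D$ with $v<_Mu$. By Theorem 2.2, this set is empty exactly when $D=D_M$. Hence
$$\mu(G)=\sum_D\ \sum_{S\subseteq \mathrm{Rev}(D)}(-1)^{|S|},$$
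where $D$ ranges over the DAGs with skeleton $G$. We give a bijection from cells $P$ to pairs $(D,S)$ under which $|S|=n-c(P)$.

Let $P$ be a cell. If $a\to b-c$, then $a$ and $c$ are adjacent, and $a\to c$ because there is no semi-directed triangle. So all vertices of a component have the same parents.

Ordering each component linearly turns $P$ into a DAG. This creates no v-structure, since a parent of $b$ in the component of $b$ is adjacent to every other parent of $b$. All DAGs obtained in this way therefore lie in one MEC $M$. Let $D$ be the one in which each component is ordered against $<_M$. Let $S$ consist of the edges between consecutive vertices of each component. Then $S\subseteq\mathrm{Rev}(D)$ and $|S|=n-c(P)$. The map is injective because $S$ determines the components.

Conversely, let $D\in M$ and $S\subseteq\mathrm{Rev}(D)$. Two covered edges $u\to v$ and $u'\to v$ would force both $u\to u'$ and $u'\to u$. If $u\to v$ and $u\to v'$ both lie in $S$, then $v$ and $v'$ have the same parents and are nonadjacent. In that case $v\to u\leftarrow v'$ is a v-structure of $D_M$ but not of $D$, which is impossible.

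So $S$ is a union of disjoint directed paths. Along such a path $v_1,\dots,v_r$ we have $\mathrm{pa}(v_j)=\mathrm{pa}(v_1)\cup\{v_1,\dots,v_{j-1}\}$. Each path thus spans a clique whose vertices have the same parents outside it.

Make the edges of these cliques undirected, and call the result $P$. It has no induced $a\to b-c$. If it had a semi-directed cycle, the starting vertices of the successive arrows would form a closed directed walk in $D$. So $P$ is a cell, and it is mapped to $(D,S)$. ∎

#### 2.2.2 Networks

**Definition 2.8 (Network).** Let $H$ be a cubic graph. Form $\Gamma$ by replacing each edge of $H$ with a path having $r$ inner vertices, and attaching a new leaf to each inner vertex. An *$(r,\lambda)$-network over $H$* is any graph obtained from $\Gamma$ in two steps:

1. Subdivide each edge at least $\lambda$ times.
2. Replace any set of degree-three vertices by triangles, attaching the three edges to different corners.

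The vertices or triangles that come from $V_H$ are *hubs*. Those that come from the other degree-three vertices are *ports*, and the pendant path at a port is its *tail*.

Each edge of $H$ gives an induced path between two hubs, called its *spine*. The spine contains each of its vertex ports and two corners of each of its triangle ports. A *route* is a spine together with its ports and tails. We fix a direction on each spine and number its inner vertices $0,1,\dots$. The *position* of a port is the number of its first spine vertex.

**Definition 2.9 (Trimming).** A *trimming* of a network makes one of two choices at each port. It either keeps only the first $\ell$ vertices of the tail, for some $1\le\ell\le\lambda$, or it *switches the port off* by deleting the tail and any corner that is off the spine.

Every trimming is an induced subgraph of the network. The next lemma uses the standard claw-or-triangle argument (compare [1]).

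**Lemma 2.10.** *There is a constant $c_0$ with the following property. Let $H$ be planar and cubic with $m$ edges, and let $w\ge c_0mr\lambda$. Given an induced minor model of the $w\times w$ grid in $G$, we can find in polynomial time an induced subgraph of $G$ that is an $(r,\lambda)$-network over $H$.*

*Proof.* The graph $\Gamma$ is planar, has maximum degree three, and has $O(mr)$ vertices. So we can draw it without crossings along the lines of a grid of side $O(mr)$ in polynomial time [19]. Stretch the drawing by the factor $\lambda+4$. It becomes an induced subgraph of the $w\times w$ grid in which each edge of $\Gamma$ is subdivided at least $\lambda+3$ times. Let $X_v$ denote the sets of the given model.

For an edge $uv$ of $\Gamma$, consider the union of the sets of its subdivision vertices. Within this union, take a shortest path $Q_{uv}$ from a neighbor of $X_u$ to a neighbor of $X_v$. This path is induced and has at least $\lambda+3$ vertices. Only its first vertex has neighbors in $X_u$, and only its last has neighbors in $X_v$. No edge joins two of these paths.

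Let $u$ have degree three in $\Gamma$. Consider the subgraph induced by $X_u$ and the first two vertices of each of the three paths leaving $u$. It is connected, and the three second vertices $t_1,t_2,t_3$ have degree one in it. By repeated deletion, find an inclusion-minimal connected induced subgraph $Y_u$ of it that contains $t_1,t_2,t_3$.

In $Y_u$, take an induced path $Q$ from $t_1$ to $t_2$. Take also a shortest path from $t_3$ to a vertex $y$ that has a neighbor on $Q$. By minimality, these two paths cover $Y_u$. If the first and last neighbors of $y$ on $Q$ were distinct and nonadjacent, we could delete the vertices between them. So $y$ has either one neighbor or two adjacent neighbors on $Q$.

Hence $Y_u$ consists of a vertex or a triangle, with three paths leading to $t_1,t_2,t_3$. The graphs $Y_u$ and the paths $Q_{uv}$ together induce the required network. ∎

## 3 Counting MECs of a Network

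In Sections 3.1–3.3 we fix an $(r,\lambda)$-network, a trimming $G'$ of it, and a prime $p$ with $5<p\le\lambda$. We write $z=z(p)$.

### 3.1 Removing the acyclicity constraint

Call a partial orientation of $G'$ *locally valid* if it has no induced $a\to b-c$, no induced $a-b-c$, and no semi-directed triangle. Its components are then cliques, and we define its sign as before. The cells are exactly the locally valid partial orientations without semi-directed cycles. Let $Z(G')$ be the sum of the signs of all locally valid partial orientations.

A *node* of $G'$ is a triangle or a vertex that lies in no triangle. A *link* is an edge between two nodes. Seen from a node, a link is incoming ($i$), outgoing ($o$) or undirected ($u$). We can write $Z(G')$ as a sum over the states of all links. Each term is a product of one factor $-1$ per undirected link and one *weight* per node.

A vertex has weight $1$ if none of its links is $u$, or if one is $u$ and all the others are $o$. Otherwise it has weight $0$.

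The partial orientations of a triangle without a semi-directed cycle correspond to the 13 ordered partitions of its corners. A partition into two parts has sign $-1$, and the others have sign $+1$. A corner with an $i$-link must be alone in its part. A corner with a $u$-link must be alone in the first part. Summing the signs gives the weights of a triangle:

| links, in any order | $ooo$ | $ioo$ | $iio$, $iii$ | $uoo$ | $uio$, $uii$ | two or more $u$ |
|---|---|---|---|---|---|---|
| weight | $6-6+1=1$ | $6-2=4$ | $6$ | $2-1=1$ | $2$ | $0$ |

Next consider a tail with $\ell$ vertices. Let $(a,b,c)$ be its signed sums when the link that attaches it is $o$, $i$, $u$ as seen from the port, with the sign of that link included. For $\ell=1$ they are $(1,1,-1)$. Adding a vertex at the port end changes them to $(a+b,\ a+b+c,\ -a)$. Hence
$$a=F_{\ell+1},\qquad b=F_\ell,\qquad c=-b.\tag{1}$$
A port trimmed to $\ell=z-2$ is a *blocker*. For a blocker, $a+b=F_z\equiv0\pmod p$.

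**Lemma 3.1.** *If every route of $G'$ has a blocker, then $\mu(G')\equiv Z(G')\pmod p$.*

*Proof.* By Lemma 2.7, the difference $Z(G')-\mu(G')$ is the signed sum over the locally valid partial orientations that have a semi-directed cycle. Such a cycle is not a triangle, so it traverses routes from hub to hub. None of its links is undirected, because every other edge at an end of an undirected link points away from that end.

Call a route *passable* in a direction if two conditions hold. All its spine links point in that direction, and in each triangle port the entry corner precedes the exit corner. The *type* of a route records the states of its two end links and whether it is passable in each direction.

The route types and the partial orientations of the hubs determine whether there is a semi-directed cycle. Fix them so that there is one. The signed sum over the remaining choices is a product over the routes, and some route is passable.

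The states of the spine links of that route are fixed, so its factor is a product of contributions from its nodes and their tails. A vertex blocker contributes $a+b$. For a triangle blocker, consider the allowed partitions in which the entry corner precedes the exit corner. Their signed number is $2$, $3$, $1$ when the tail link is $o$, $i$, $u$, respectively. So a triangle blocker contributes $2a+3b-b=2(a+b)$. In both cases the product vanishes modulo $p$. ∎

### 3.2 The matrix of a route

List the states of a spine link in the order forward, backward, undirected. The weights of a node on a route then form a $3\times3$ matrix. Its rows correspond to the preceding link, in the order $i,o,u$. Its columns correspond to the following link, in the order $o,i,u$. A vertex of degree two has the matrix $T$ below, and $\Delta$ supplies the sign of a link:
$$T=\begin{pmatrix}1&1&0\\1&1&1\\1&0&0\end{pmatrix},\qquad \Delta=\mathrm{diag}(1,1,-1),\qquad A=T\Delta=\begin{pmatrix}1&1&0\\1&1&-1\\1&0&0\end{pmatrix}.$$
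Summing over the tail with (1), a vertex port has the matrix
$$\begin{pmatrix}a+b&a+b&0\\a&a+b&a\\a&0&0\end{pmatrix}=(aI+bE)\,T,$$
and a triangle port has the matrix
$$a\begin{pmatrix}4&6&2\\1&4&1\\1&2&0\end{pmatrix}+b\begin{pmatrix}4&4&2\\3&4&2\\2&2&0\end{pmatrix}=\bigl(aB+(a+b)J\bigr)AT.$$
Here
$$E=\begin{pmatrix}1&0&0\\1&0&-1\\0&0&0\end{pmatrix},\quad B=\begin{pmatrix}-2&2&2\\-3&2&2\\-1&1&0\end{pmatrix},\quad J=\begin{pmatrix}2&0&0\\1&1&0\\0&0&2\end{pmatrix},\quad AT=\begin{pmatrix}2&2&1\\1&2&1\\1&1&0\end{pmatrix}.$$

Define the *multiplier* $K_x$ of the port at position $x$ to be $aI+bE$ for a vertex port, $aB+(a+b)J$ for a triangle port, and $I$ if the port is off. Suppose the spine of the edge $e$ has $L$ inner vertices. The signed sums over its route, indexed by the states of the two end links, form the matrix
$$W_e=\Delta\Bigl(\prod_xA^xK_xA^{-x}\Bigr)A^L,\tag{2}$$
with the ports taken in increasing order of position. Consequently,
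$$Z(G')=\sum_{\text{states of end links}}\ \prod_e W_e(\text{first state},\text{last state})\prod_{\text{hubs }h}\mathrm{weight}(h).\tag{3}$$

From now on, all matrices are over $\mathbb F_p$. Put $\rho=F_{z-1}\ne0$. Apart from $I$, we use only the following multipliers.

| port | $\ell$ | multiplier | rank |
|---|---|---|---|
| vertex | $1$ | $I+E$ | 3 |
| vertex | $z-2$ (blocker) | $\rho(I-E)$ | 2 |
| triangle | $z-1$ | $\rho J$ | 3, since $\det J=4$ |
| triangle | $z-2$ (blocker) | $\rho B$ | 3, since $\det B=-2$ |

These lengths are available because $z-1\le p\le\lambda$.

### 3.3 A sufficient condition for prescribing the matrix

Divide the ports of each route into *blocks* of 17 consecutive ports. A block is *good for $p$* if its positions are pairwise incongruent modulo $z$.

**Lemma 3.2.** *Consider a good block. Let $\mathcal G$ be the group generated by the matrices $A^xKA^{-x}$, where $x$ is a position in the block and $K$ is an invertible multiplier from the table for the port at $x$. Then $\mathcal G\supseteq\mathrm{SL}_3(\mathbb F_p)$.*

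*Proof.* Some nine ports of the block are of the same kind. Let $X$ be the set of their positions. Put $v=(0,0,1)$ if they are vertex ports, and $v=(1,0,-2)$ if they are triangle ports. With $e_2=(0,1,0)^{\mathsf T}$, define column vectors $u_x=A^xe_2$ and row vectors $v_x=vA^{-x}$. Note that $v_xu_x=0$. We need two claims.

**Claim 3.3.** *The group $\mathcal G$ contains $I+t\,u_xv_x$ for all $x\in X$ and $t\in\mathbb F_p$.*

*Proof of the claim.* It suffices to obtain $I+t\,e_2v$, for one $t\ne0$, in the group generated by the invertible multipliers of a port. We can then take powers and conjugate by $A^x$.

For a vertex port, induction gives
$$(I+E)^j=\begin{pmatrix}2^j&0&0\\2^j-1&1&-j\\0&0&1\end{pmatrix},$$
so $(I+E)^{p-1}=I+e_2v$.

For a triangle port, put $J'=B^2JB^{-2}$. Direct multiplication gives
$$B^2=\begin{pmatrix}-4&2&0\\-2&0&-2\\-1&0&0\end{pmatrix},\qquad J'=\begin{pmatrix}1&0&2\\0&2&0\\0&0&2\end{pmatrix},\qquad J'J-JJ'=e_2v,\qquad JJ'e_2=2e_2.$$
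The commutator of $\rho J'$ and $\rho J$ is therefore $(JJ')^{-1}J'J=I+\frac12e_2v$. ∎

**Claim 3.4.** *For a nonzero row vector $f$, at most four $x\in X$ satisfy $fu_x=0$. For a nonzero column vector $q$, at most four $x\in X$ satisfy $v_xq=0$.*

*Proof of the claim.* The vectors $e_2,Ae_2,A^2e_2$ have coordinates $(0,1,0)$, $(1,1,0)$, $(2,2,1)$. The vectors $v,vA,vA^2$ are either $(0,0,1),(1,0,0),(1,1,0)$ or $(1,0,-2),(-1,1,0),(0,0,-1)$. Each triple is a basis. So neither of the sequences $fA^je_2$ and $vA^jq$ is identically zero.

The characteristic polynomial of $A$ is $(\xi-1)(\xi^2-\xi-1)$. It has distinct roots $1,\alpha,\beta$ in $\mathbb F_{p^2}$, with $\alpha\beta=-1$. Each of the two sequences thus has the form $h_0+h_1\alpha^j+h_2\beta^j$ with $(h_0,h_1,h_2)\ne0$. If it vanishes at $j$, then $\alpha^j$ is a root of the nonzero polynomial $h_1\xi^2+h_0\xi+(-1)^jh_2$.

Suppose $j>j'$ have the same parity and $\alpha^j=\alpha^{j'}$. Then $\alpha^{j-j'}=\beta^{j-j'}=1$. Binet's formula gives $p\mid F_{j-j'}$, so $z\mid j-j'$. Hence, among integers that are pairwise incongruent modulo $z$, the sequence has at most two zeros of each parity. Apply this to $X$ and to $-X$. ∎

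The rest is a special case of McLaughlin's theorem on groups generated by transvections [13], and we prove it directly.

Fix $x\in X$. By Claim 3.4, some $y\in X$ has $v_xu_y\ne0$ and $v_yu_x\ne0$. Then $\mathbb F_p^3=\Pi\oplus\langle q\rangle$, where $\Pi=\langle u_x,u_y\rangle$ and $q$ spans $\ker v_x\cap\ker v_y$. The matrices of Claim 3.3 for $x$ and $y$ fix $q$. In the basis $u_x,u_y$ of $\Pi$, they act as all upper and lower unitriangular matrices. So $\mathcal G$ contains the group $\mathcal G_0$ of all maps that fix $q$ and act on $\Pi$ with determinant one.

By Claim 3.4 again, some $s\in X$ has $u_s\notin\Pi$ and $v_sq\ne0$. Rescale $q$ so that $u_s=u'+q$ with $u'\in\Pi$. Since $v_su_s=0$, we have $v_su'\ne0$. Choose a row vector $f\ne0$ with $fu'=fq=0$. Then $g=I+u'f$ lies in $\mathcal G_0$, and
$$g^{-1}(I+t\,u_sv_s)\,g=I+t\,u_s\bigl(v_s+(v_su')f\bigr).$$
The rows $v_s$ and $v_s+(v_su')f$ are independent, and both annihilate $u_s$. Taking products, we find that $\mathcal G$ contains $I+u_sh$ for every row vector $h$ with $hu_s=0$.

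Conjugation by $\mathcal G_0$ gives the same statement with $u_s$ replaced by any vector $u''+q$ with $0\ne u''\in\Pi$. These vectors span $\mathbb F_p^3$. In a basis chosen among them, $\mathcal G$ contains all elementary transvections, and these generate $\mathrm{SL}_3(\mathbb F_p)$. ∎

**Lemma 3.5.** *Consider a stretch of consecutive ports that contains $p^9$ good blocks. For every $g\in\mathrm{SL}_3(\mathbb F_p)$, the ports of the stretch can be trimmed so that $\prod_xA^xK_xA^{-x}=g$. Such a choice can be found in time polynomial in $p$ and the size of the network.*

*Proof.* Let $\mathcal S_j$ be the set of products obtainable by using $I$ and the invertible multipliers of the table in the first $j$ good blocks, with all other ports off. Then
$$\{I\}=\mathcal S_0\subseteq\mathcal S_1\subseteq\dots\subseteq\mathrm{GL}_3(\mathbb F_p).$$
Since $|\mathrm{GL}_3(\mathbb F_p)|<p^9$, we have $\mathcal S_j=\mathcal S_{j-1}$ for some $j\le p^9$.

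Using a single port of the $j$-th good block shows that $\mathcal S_{j-1}$ is closed under right multiplication by each generator of that block's group $\mathcal G$. Since $\mathcal S_{j-1}$ contains $I$ and $\mathcal G$ is finite, $\mathcal S_{j-1}$ contains $\mathcal G$. By Lemma 3.2, it contains $g$.

To find the choice, process the ports in order and store one choice for each product reached so far. There are fewer than $p^9$ products. ∎

### 3.4 Finding suitable primes

The following estimate uses a Chebyshev-type sum over shifted primes, in the manner of Goldfeld [9]. Small values of $z(p)$ are discarded by a device familiar from Hooley's work on Artin's conjecture [10].

**Lemma 3.6.** *There is an integer $c_1\ge2$ with the following property. Let $b\ge2$ and $R=b^{c_1}$, and let $Q$ be a positive integer with $\ln Q\le b$. Then $z(p)$ divides $Q$ for at most a quarter of the primes $p\in(R/2,R]$.*

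*Proof.* We will take $c_1$ large, so $R$ is large and the interval contains $\Omega(R/\ln R)$ primes. The primes with $z(p)\le R^{1/3}$ divide $\prod_{1\le j\le R^{1/3}}F_j\le2^{R^{2/3}}$, so there are at most $R^{2/3}$ of them.

Every other prime with $z(p)\mid Q$ contributes at least $\frac13\ln R$ to the sum
$$\Sigma=\sum_{\pm}\sum_{p\le R}\ln\gcd(Q,p\mp1)=\sum_\pm\sum_{d\mid Q}\Lambda(d)\,\pi(R;d,\pm1).$$
Here $\Lambda$ is the von Mangoldt function, and $\pi(R;d,a)$ counts the primes $p\le R$ with $p\equiv a\pmod d$.

The Brun–Titchmarsh inequality [14] states that $\pi(R;d,\pm1)\le 2R/(\phi(d)\ln(R/d))$ for $d<R$. For a prime power $d\le\sqrt R$, this is at most $8R/(d\ln R)$. For $d>\sqrt R$ we use the trivial bound $2\sqrt R$.

We have $\sum_{d\mid Q}\Lambda(d)=\ln Q\le b$. By Mertens' estimate,
$$\sum_{d\mid Q}\frac{\Lambda(d)}d\le\sum_{d\le b}\frac{\Lambda(d)}d+\frac{\ln Q}b=O(\ln b).$$
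Hence $\Sigma=O(R/c_1+b\sqrt R)$. The fraction of primes in the interval with $z(p)\mid Q$ is therefore
$$O\bigl(1/c_1+bR^{-1/2}+R^{-1/3}\ln R\bigr).$$
For large $c_1$, this is below $1/4$ for all $b\ge 2$. ∎

## 4 Algorithm for Counting Independent Sets from MEC Counts

**Theorem 4.1.** *There are a constant $c\geq 1$ and a deterministic polynomial-time oracle algorithm with the following behavior. Its input consists of*

- *a graph $G$ with $n\ge2$ vertices,*
- *an induced minor model of the $w\times w$ grid in $G$, and*
- *a planar cubic graph $H$ with $m$ edges, where $(m\log n)^c\le w$.*

*The algorithm queries $\mu$ only on induced subgraphs of $G$, and it returns $\mathrm{is}(H)$.*

The proof uses the following lemma, which we prove afterwards.

**Lemma 4.2.** *Consider an $(r,\lambda)$-network over a cubic graph $H$ with $m$ edges, and a prime $p$ with $3m+1<p\le\lambda$. Suppose every route has at least $2p^9+1$ blocks that are good for $p$. Then we can compute in polynomial time trimmings $G_\tau$, for $\tau\in\mathbb F_p^*$, such that*
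$$\mathrm{is}(H)\equiv-\sum_{\tau\in\mathbb F_p^*}\tau^m\mu(G_\tau)\pmod p.$$

**Algorithm 1.**

1. Set $b=136m\lceil\log n\rceil$, $R=b^{c_1}$ and $t=6R^9$.
2. Find an induced $(17t,R)$-network over $H$ in $G$, using Lemma 2.10.
3. List the primes $p\in(R/2,R]$ for which every route has at least $3R^9$ good blocks.
4. For each listed prime, compute $\mathrm{is}(H)\bmod p$ using Lemma 4.2.
5. Recover $\mathrm{is}(H)$ by the Chinese remainder theorem.

*Proof of Theorem 4.1.* Step 2 requires $w\ge102c_0mR^{10}$, which holds if $c$ is large enough. In particular $R\le w\le n$, so every step takes polynomial time. Each listed prime satisfies the conditions of Lemma 4.2. It remains to show that the list is long enough.

For $1\le j\le t$, take the positive differences between positions in the $j$-th block of each route, and let $Q_j$ be the product of all of them. There are $\binom{17}2m=136m$ factors, each at most $n$, so $\ln Q_j\le b$. If $z(p)\nmid Q_j$, then the $j$-th block of every route is good for $p$.

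By Lemma 3.6, for each $j$ at most a quarter of the primes in $(R/2,R]$ satisfy $z(p)\mid Q_j$. So at most half of these primes satisfy it for more than $t/2$ indices $j$, and all the others are listed. This gives $\Omega(R/\ln R)$ listed primes, which is at least $m$ when $c_1$ is large. Their product exceeds $2^m\ge\mathrm{is}(H)$. ∎

*Proof of Lemma 4.2.* We first choose target matrices that turn (3) into $\mathrm{is}(H)$. This step is a change of basis of the kind used in holographic reductions [20].

The weights of a hub define a symmetric trilinear form $\Phi$ on vectors with coordinates $(i,o,u)$. By Section 3.1, its cubic form is
$$(i+o)^3+3uo^2\qquad\text{or}\qquad 6i^3+18i^2o+12io^2+o^3+3u(2i^2+4io+o^2),$$
for a vertex or a triangle, respectively. Define two vectors and a constant as follows.

| hub | $f_0$ | $f_1$ | $\kappa$ |
|---|---|---|---|
| vertex | $(1,0,0)$ | $(-1,1,\tfrac13)$ | $1$ |
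| triangle | $(1,0,-2)$ | $(-1,1,0)$ | $-6$ |

In both cases, the cubic form takes the value $\kappa\xi_0^3+\xi_1^3$ at $\xi_0f_0+\xi_1f_1$. Since $p>3$, it follows that $\Phi(f_0,f_0,f_0)=\kappa$, that $\Phi(f_1,f_1,f_1)=1$, and that $\Phi$ vanishes on mixed triples.

Give each of the three links at the hub a copy of $f_0$ and $f_1$, and divide $f_0$ by $\kappa$ on one of these links. Now $\Phi$ equals $1$ when the three indices agree and $0$ otherwise.

For an edge $e$ of $H$, let $f_0,f_1$ be the vectors on the first link of its spine, and let $f'_0,f'_1$ be those on the last link. Write them as columns in the order forward, backward, undirected, and put
$$W_e^*=f_0f_0'^{\mathsf T}+f_0f_1'^{\mathsf T}+f_1f_0'^{\mathsf T}.$$
This matrix has rank two. Substitute these matrices into (3) and expand. We obtain one term, equal to $1$, for each map $V_H\to\{0,1\}$ under which no edge has both ends labelled $1$. So the value is $\mathrm{is}(H)$.

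Next we realize the targets. On each route, place a blocker in the $(p^9+1)$-st good block. Apply Lemma 3.5 to the ports before it and, separately, to the ports after it. Let $C_e$ be the matrix (2) when all ports except the blocker are off. Since $\mathrm{SL}_3$ is normal in $\mathrm{GL}_3$, we can make $W_e$ equal to $gC_eh$ for any $g,h\in\mathrm{SL}_3(\mathbb F_p)$. There are two cases.

**Case 1: the blocker is a vertex.** Then $C_e$ has rank two, so every rank-two matrix equals $gC_eh$ for some invertible $g$ and $h$. We can correct $\det g$ by a map that fixes the column space of $C_e$ pointwise. We can correct $\det h$ in the same way, using the row space. So every rank-two matrix is realizable. Put $Y_e=0$.

**Case 2: the blocker is a triangle.** Then $C_e$ is invertible, so every matrix with determinant $\det C_e$ is realizable. Write $W_e^*=g\,\mathrm{diag}(1,1,0)\,h$ with $g$ and $h$ invertible. Put $Y_e=g\,\mathrm{diag}(0,0,y)\,h$, where $y=\det C_e/\det(gh)$.

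For $\tau\ne0$, the matrix $\tau^{-1}(W_e^*+\tau^3Y_e)$ has rank two in Case 1 and determinant $\det C_e$ in Case 2. Let $G_\tau$ be a trimming that realizes these matrices on all routes. By Lemma 3.1 and (3),
$$\tau^m\mu(G_\tau)\equiv\Psi(\tau^3)\pmod p,$$
where $\Psi$ is a polynomial over $\mathbb F_p$ of degree at most $m$ with $\Psi(0)=\mathrm{is}(H)$.

Since $3m<p-1$, we have $\sum_{\tau\ne0}\tau^{3j}=0$ for $1\le j\le m$. Summing over $\tau$ therefore leaves $(p-1)\Psi(0)=-\mathrm{is}(H)$. ∎

**Corollary 4.3.** *Let $\mathcal C$ be hereditary. Suppose that a member of $\mathcal C$, together with an induced minor model of the $w\times w$ grid in it, can be constructed in time $w^{O(1)}$. Then computing $\mu$ on $\mathcal C$ is #P-hard under polynomial-time Turing reductions.*

*Proof.* Here $\log n=O(\log w)$, so some $w=O(m^{2c})$ satisfies $(m\log n)^c\le w$. Apply Theorems 4.1 and 2.4. ∎

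## 5 Time Complexity

For a graph $G$, let $\mathrm{size}(G)$ be the minimum size of a Boolean circuit that maps the indicator vector of each $X\subseteq V_G$ to $\mu(G[X])$. The circuit may depend on $G$ in any way.

**Theorem 5.1.** *Assume Hypothesis 2.5. There is a $\gamma>0$ for which the following statements hold for $n$-vertex graphs $G$.*

1. *If $G$ has the $w\times w$ grid as an induced minor, $w$ is sufficiently large, and $\log n\le w^\gamma$, then $\mathrm{size}(G)\ge2^{w^\gamma}$.*
2. *If $G$ has maximum degree at most $\delta$, its treewidth $k$ is sufficiently large in terms of $\delta$, and $\log n\le k^{\gamma/11}$, then $\mathrm{size}(G)\ge2^{k^{\gamma/11}}$.*

*Proof.* We may assume $\varepsilon\le1$. Choose $d\ge1$ so that the reduction from #SAT given by Theorem 2.4 takes time at most $N^d$ on formulas of at most $N$ bits, for large $N$. Put $\gamma=\varepsilon/(4cd)$ and $N=\lfloor w^{1/(2cd)}\rfloor$.

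Every graph $H$ queried by that reduction has $m\le w^{1/(2c)}$ edges. Thus $(m\log n)^c\le w$, and Theorem 4.1 applies. Compose the two reductions, and build $G$ and its grid model into the circuit. Since $N\le n$, this gives $s(N)\le n^{O(1)}\mathrm{size}(G)$. For large $w$ we conclude that
$$\log\mathrm{size}(G)\ge N^\varepsilon-O(\log n)\ge\tfrac12w^{2\gamma}-O(w^\gamma)\ge w^\gamma.$$
This proves the first statement. For the second, Theorem 2.3 lets us take $w=\lceil k^{1/11}\rceil$. ∎

**Theorem 5.2.** *Assume Hypothesis 2.5. For every hereditary class $\mathcal C$ of bounded degree, the following are equivalent.*

1. *$\mathcal C$ has polylogarithmic treewidth.*
2. *$\mu$ can be computed on $\mathcal C$ in quasi-polynomial time.*
3. *$\mu$ has circuits of quasi-polynomial size on $\mathcal C$.*

*Proof.* Statement 1 implies statement 2 by Theorem 2.1. Statement 2 implies statement 3 by the usual simulation of algorithms by circuits.

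Suppose statement 3 holds, and let $G\in\mathcal C$ have $n$ vertices and treewidth $k$. Every induced subgraph of $G$ lies in $\mathcal C$. Combining the circuits for all orders up to $n$ gives $\mathrm{size}(G)\le2^{O(\log^dn)}$ for a constant $d\ge1$.

By Theorem 5.1, either $k$ is bounded by a constant, or $k^{\gamma/11}<\log n$, or $k^{\gamma/11}=O(\log^dn)$. In each case $k=O(\log^{11d/\gamma}n)$. ∎

**Remark 5.3.** Under the same hypothesis, statement 3 implies statement 1 without a degree bound in two further settings.

- In a hereditary class that excludes a fixed minor, treewidth $k$ forces an induced grid minor of side $\Omega(k)$ [7].
- In a class closed under all subgraphs, treewidth $k$ forces a grid minor of side $k^{\Omega(1)}$ [5]. Deleting edges makes the model induced without leaving the class.

In both settings, the first part of Theorem 5.1 completes the argument.

**Theorem 5.4.** *If Hypothesis 2.5 fails, then there is a hereditary class of maximum degree three on which $\mu$ has polynomial-size circuits and whose treewidth is not polylogarithmic.*

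*Proof.* Let $\eta>0$ be a small absolute constant. For each integer $j\ge1/\eta$, there are arbitrarily large $N$ with $s(N)<2^{N^{1/j}}$. Choose an increasing sequence of such numbers $N_j$, so large that $L_j=\lceil2^{N_j^{1/j}}\rceil\ge N_j$.

Take a wall with $\lfloor N_j^\eta\rfloor$ rows and columns, replace each edge by a path with $L_j$ edges, and call the result $G_j$. Let $\mathcal C$ consist of the induced subgraphs of these graphs. The treewidth of $G_j$ is $\Omega(N_j^\eta)$, while $\log|V_{G_j}|=O(N_j^{1/j})$. So $\mathcal C$ does not have polylogarithmic treewidth.

We now describe a circuit for members of $\mathcal C$ with $n$ vertices. Connected components that are trees or cycles are handled in polynomial time by Theorem 2.1. Any other component $G'$ contains a cycle, so it is an induced subgraph of some $G_i$ with $L_i\le n$.

Let $N$ be the largest $N_j$ with $L_j\le n$. Then $N_i\le N$ and $s(N)\le n$, so we can include a circuit for #SAT on $N$ bits. Moreover, $\log|V_{G'}|=O(N^\eta)$. Cutting $G'$ at its vertices of degree three leaves $O(N^{2\eta})$ paths, which we call *threads*.

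Since $\mu(G')\le2^{3|V_{G'}|/2}$, it suffices to compute $\mu(G')$ modulo each prime $p=O(|V_{G'}|)$. The *type* of a partially oriented thread records the states of its end edges and whether it is a directed path. For each thread and each type, we compute the signed number of locally valid partial orientations by transfer matrices. We represent it by a residue in $\{0,\dots,p-1\}$.

As in Lemma 3.1, every semi-directed cycle in a locally valid partial orientation of $G'$ is fully directed. Call an assignment of types to threads admissible if it is locally valid at the degree-three vertices and creates no directed cycle. By Lemma 2.7, $\mu(G')$ is congruent to the sum, over admissible assignments, of the product of the corresponding residues.

This sum is a fixed #P function of an input of $O(N^{3\eta})$ bits. By the parsimonious Cook–Levin theorem, it is the number of satisfying assignments of an efficiently constructible formula of $N^{O(\eta)}$ bits. For small $\eta$ and large $N$, the formula has at most $N$ bits, so the included circuit evaluates it. The total size is polynomial in $n$. ∎

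## 6 Conclusion and Open Problems

Under Hypothesis 2.5, a hereditary class of bounded degree admits quasi-polynomial counting of MECs exactly when its treewidth is polylogarithmic. Within this setting, no new parameter can enlarge the collection of classes that the algorithm of [17] handles in quasi-polynomial time. For circuits, the dichotomy is equivalent to the hypothesis.

Our exponent $\gamma$ is small, and the argument does not separate polynomial from quasi-polynomial time. It remains open which hereditary classes of bounded degree admit polynomial-time counting. It would also be interesting to classify hereditary classes of unbounded degree. There treewidth cannot be the whole answer, since a complete graph has a single MEC. Theorem 5.1 shows, under the same hypothesis, that large induced grid minors are one obstruction.
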